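# Incentive Compatibility Is Passivity: The Cost of Differential Privacy in Linear-Quadratic Games with Strategic Reports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who privatize their own data can also distort it. This paper studies linear-quadratic Gaussian games in which each agent may send any causal function of its Gaussian-privatized output, and a cloud may commit to any causal control policy. Costs are convex long-run averages, standard stabilizability and detectability conditions hold, and the plant has no poles on the unit circle. When agents' signals are dependent, equilibria must survive the disclosure of past privatized signals. We prove that a stabilizing linear controller can be implemented in equilibrium if and only if, for each agent, an explicit linear system is passive with symmetric feedthrough. Every equilibrium, however nonlinear, is weakly dominated by truthful reporting to an audited linear controller, and semidefinite programming gives the exact Pareto frontier at each privacy level. Finally, for any positive noise levels, we construct two-agent games in which a binding privacy requirement lowers both agents' costs, by an arbitrarily large factor, below those of every equilibrium of every non-private protocol.

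## I. Introduction

Differential privacy lets agents share state trajectories with an untrusted cloud by adding noise before transmission [2], [3]. Chiu and Hale [1] recently brought this architecture to linear-quadratic Gaussian (LQG) games and asked whether privacy must be costly when objectives conflict. They computed the cost of privacy for a cloud that runs feedback Nash strategies. They also showed that reference noise can make this cost negative for an agent whose state penalty is not positive semidefinite.

That analysis fixes the controller and assumes honest reports. A self-interested agent, however, can rescale its signal, filter it, or replace it with another signal of the same law. The cloud can in turn test the reports and change its controller. To find what privacy costs strategic agents, one must first determine which outcomes survive these choices.

Earlier work treats other settings. Ma and Kumar [4] implement the welfare-maximizing LQG controller with payments, Farokhi et al. [5] study estimation with strategic sensors, and Dai and Merotto [6] determine when mediation is informative in static quadratic games with scalar types. The idea of replacing payments by long-run statistical tests appears in [7]. It was developed for finite Markov chains in [8]–[10]. The closest of these works is that of Renault, Solan and Vieille [9], who describe limit payoffs for one sender, for a class of finite chains, through undetectable misreports. Here there are several senders, the state is continuous and controlled, and each cost depends on all the states.

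Under the assumptions of Sec. II, we obtain three results.

1. **Implementability.** A stabilizing linear controller is implementable exactly when it passes a passivity test for each agent (Thm. 1). The implementing protocol also resists agents who replace the Gaussian mechanism by another, equally private one.
2. **The equilibrium frontier.** A polynomial-size semidefinite program gives the Pareto frontier of equilibrium costs over all cloud policies and reporting strategies (Thm. 2).
3. **The sign of the cost of privacy.** Privacy cannot improve this frontier for stable, decoupled scalar agents (Cor. 1). With vector states and convex costs, it can improve every agent's cost by an unbounded factor (Thm. 3).

Several ingredients have antecedents. The passivity test is a dynamic counterpart of Rochet's cyclic monotonicity [11], and checking correlated reports against each other follows [12]. Attacks that preserve the law of the innovations, and tests against injected noise, come from secure control [13], [14]. That a less informed sender can be more credible is known in static cheap talk [15], [16], and this effect underlies Thm. 3. It differs from the approximate truthfulness of [17], which limits each agent's influence on the outcome.

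### A. Notation

The superscript $-i$ refers to all agents except $i$. Sequences vanish at negative times, and $(F*b)_t:=\sum_{k=0}^tF_kb_{t-k}$. A matrix is *stable* if its spectral radius is less than one. A *Schur function* is a power series $\Phi(z)=\sum_{k\ge0}\Phi_kz^k$ with real square matrix coefficients and $\|\Phi(z)\|_2\le1$ for $|z|<1$. Equivalently, its triangular block Toeplitz matrix is a contraction on $\ell^2$.

## II. Preliminaries

### A. LQG Games with Strategic Reports

There are $N$ agents, with joint state $x_t\in\mathbb R^{n_x}$, control $u_t\in\mathbb R^{n_u}$ and privatized output $y_t\in\mathbb R^{n_y}$. The dynamics, outputs and stage costs are

$$x_{t+1}=Ax_t+Bu_t+w_t,\tag{1}$$
$$y^i_t=C^ix^i_t+v^i_t,\tag{2}$$
$$c^i_t=x_t^\top Q^ix_t+u_t^\top R^iu_t.\tag{3}$$

The noises $w_t\sim\mathcal N(0,\Sigma_w)$ and $v_t^i\sim\mathcal N(0,(\sigma^i)^2I)$ are independent. The vector $\sigma\ge0$ sets the privacy levels, and $\sigma=0$ is the non-private game. Write $C=\operatorname{diag}\{C^i\}$ and $\Sigma_v=\operatorname{Cov}(v_t)$. Stationary Gauss–Markov references can be appended to the state. The fixed private references of [1] are not treated.

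**Assumption 1.** $(A,B)$ is stabilizable, $(A,C)$ is detectable, $C$ has full row rank, $\Sigma_w\succ0$, and $A$ has no eigenvalue of modulus one.

**Assumption 2.** For each $i$, $Q^i\succeq0$, $(A,Q^i)$ is detectable, and $R^i=\operatorname{diag}\{R^{i1},\dots,R^{iN}\}\succeq0$ with $R^{ii}\succ0$.

The game is *decoupled* if $A$ and $\Sigma_w$ are block diagonal across agents. This does not restrict $B$ or the costs.

At time $t$, each agent broadcasts a message from a standard Borel space. Agent $i$'s *strategy* chooses it as a measurable function of $y^i_{0:t}$, past messages, past controls and a private random seed. The cloud commits to a *policy*, which chooses $u_t$ from the messages so far and its own seed. Controls are public and are applied as issued. Seeds are independent of each other and of $(x_0,w,v)$.

**Definition 1.** A policy and a strategy profile form an *equilibrium* if, for each $i$, the limit
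$$J^i:=\lim_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,c^i_t$$
is finite, and $\liminf_T\frac1T\sum_{t<T}\mathbb E\,c^i_t\ge J^i$ under every unilateral deviation by agent $i$. A deviation may also use $y^{-i}_{0:t-1}$ at time $t$. If deviations are denied this extra information, we speak of an *ordinary equilibrium*.

The extra information is public whenever outputs are broadcast truthfully, as in [1]. For decoupled games, all our results hold for both notions.

### B. Innovations

Let $\xi_{t+1}=A\xi_t+w_t$, with $\xi_0=x_0$, be the uncontrolled state. Since controls are public, observing $y^i$ is equivalent to observing the block $s^i$ of $s_t:=C\xi_t+v_t$.

Let $\Sigma$ be the steady-state Kalman prediction covariance. We take $x_0\sim\mathcal N(0,\Sigma)$, independent of the noises, so that the filter is time-invariant. Put
$$H_0=(C\Sigma C^\top+\Sigma_v)^{1/2},\qquad G=\Sigma C^\top H_0^{-1},\qquad \bar\Sigma=\Sigma-GG^\top,$$
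and $H_k=CA^kG$ for $k\ge1$. The normalized innovations $\nu_t$ are i.i.d. $\mathcal N(0,I)$, and

$$s=H*\nu,\qquad \hat\xi_t:=\mathbb E[\xi_t\mid s_{0:t}]=\sum_{k=0}^tA^kG\nu_{t-k}.\tag{4}$$

The error $\xi_t-\hat\xi_t$ has covariance $\bar\Sigma$ and is independent of $\nu_{0:t}$. We write $H^i_k$ and $H_k^{-i}$ for row blocks of $H_k$.

### C. Background on Differential Privacy

The Gaussian mechanism (2) gives $(\epsilon,\delta)$-differential privacy for trajectories at $\ell^2$ distance at most $b$, with $\sigma^i$ calibrated as in [1, Prop. 1]. Every strategy inherits this guarantee by post-processing. We treat $\sigma^i$ as a binding requirement, although agents may add further noise.

An agent might also change mechanisms while keeping its guarantee. A *raw deviation* observes $C^ix^i_t$, or equivalently $o_t:=C^i\xi^i_t$, in place of $y_t^i$.

**Definition 2.** Let $\sigma^i>0$. Fix a horizon, the sequence $s^{-i}$ and the other parties' seeds, and let $P_o$ be the law of agent $i$'s messages on input $o$. A raw deviation is *equally private* if, for all such choices and all $o,o'$,

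$$\chi^2(P_{o'}\,\|\,P_o)\le\exp\big(\|o-o'\|_2^2/(\sigma^i)^2\big)-1.\tag{5}$$

The Gaussian mechanism attains equality. By Blackwell's theorem (see [18]), any mechanism that retains all of its $(\epsilon,\delta)$ guarantees at every radius $b$ satisfies (5).

## III. Implementable Controllers in Private LQG Games

### A. Responses and Hidden Directions

As in [19], we describe linear controllers by closed-loop impulse responses. A *response* is a pair of square-summable matrix sequences $(X,U)$ with

$$X_0=G,\qquad X_{k+1}=AX_k+BU_k.\tag{6}$$

It is *stable* if it decays exponentially. The controller $u=U*\nu$ produces the state estimate $\hat x=X*\nu$ and the costs

$$J^i(X,U)=\operatorname{tr}(Q^i\bar\Sigma)+\sum_{k\ge0}\operatorname{tr}\big(X_k^\top Q^iX_k+U_k^\top R^iU_k\big).\tag{7}$$

For example, a stabilizing feedback $u=L\hat x$ has $X_k=(A+BL)^kG$ and $U_k=LX_k$. A stable response is *implementable* if some equilibrium has $\frac1T\sum_{t<T}\mathbb E\|u_t-(U*\nu)_t\|^2\to0$.

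The *hidden subspace* of agent $i$ is

$$\mathcal H^i:=\big\{h\in\operatorname{range}(H_0^{i\top}):\ H^{-i}_kh=0\ \ \forall k\ge0,\ \ A^kGh\to0\big\}.\tag{8}$$

These are the innovation directions that agent $i$ sees at once, that never affect another agent's signal, and that excite no unstable mode. In a decoupled game with stable $A$, they make up agent $i$'s whole coordinate block.

Let the columns of $V^i$ be an orthonormal basis of $\mathcal H^i$. Set $\Gamma^i_k=A^kGV^i$ and

$$M^i_k:=\sum_{l\ge0}(\Gamma^i_l-X_lV^i)^\top Q^i\,\Gamma^i_{l+k},\qquad k\ge0.\tag{9}$$

Both $\Gamma^i$ and $M^i$ decay exponentially.

**Definition 3.** A response is *passive* if, for every $i$, the matrix $M_0^i$ is symmetric and

$$W^i(\omega):=M^i_0+\sum_{k\ge1}\big(M^i_ke^{\mathrm ik\omega}+M_k^{i\top}e^{-\mathrm ik\omega}\big)\succeq0\qquad\forall\omega.\tag{10}$$

Condition (10) is passivity of the system with impulse response $(\tfrac12M^i_0,M^i_1,M^i_2,\dots)$. It is vacuous when $\mathcal H^i=\{0\}$.

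### B. An Audited Protocol

Fix a stable response and a gain $K$ with $A+BK$ stable. The cloud asks each agent for $y^i_t$ and subtracts the known effect of past controls. Call the result $r_t$, so that $r=s$ under truthful reporting. The cloud then solves $H*\nu'=r$ for the reported innovations $\nu'$.

With $m_t=\lceil(t+1)^{1/8}\rceil$ and fresh draws $g_t\sim\mathcal N(0,I_{n_u})$, it computes

$$\begin{gathered}
D_{t,k}=\frac1{t+1}\sum_{\tau\le t}\Big[\ \nu'_\tau\nu_{\tau-k}'^\top-\mathbf 1_{k=0}I\quad\ \nu'_\tau\zeta_{\tau-k-1}^\top\ \Big],\\
f_t=m_t\sum_{k<m_t}\|D_{t,k}\|_F,\qquad \zeta_t=\sqrt{f_t}\,g_t,
\end{gathered}\tag{11}$$

and applies

$$u_t=(U*\nu')_t+Kq_t+\zeta_t,\qquad q_{t+1}=(A+BK)q_t+B\zeta_t,\quad q_0=0.\tag{12}$$

The dither $\zeta$ is large when the reported innovations fail to look white or are correlated with earlier dither. No payments are used.

### C. Characterization of Equilibria

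**Theorem 1.** Suppose Assumptions 1–2 hold, and fix $\sigma\ge0$.

(a) For every equilibrium, with costs $J^i$, some passive response has $J^i(X,U)\le J^i$ for all $i$.

(b) A stable response is implementable if and only if it is passive. In that case, truthful reporting to (11)–(12) is an equilibrium with costs $J^i(X,U)$.

(c) In this equilibrium, no agent with $\sigma^i>0$ gains from an equally private raw deviation.

In decoupled games, the same statements hold for ordinary equilibria.

The proof rests on four lemmas. For a Schur function $\Phi$ of size $\dim\mathcal H^i$, define

$$\Delta^i(\Phi):=\operatorname{tr}M^i_0-\sum_{k\ge0}\operatorname{tr}(M_k^i\Phi_k^\top).\tag{13}$$

We will see that $2\Delta^i(\Phi)$ is the change in agent $i$'s cost when it filters its hidden innovations through $\Phi$ and adds noise to restore their law.

**Lemma 1.** A response is passive if and only if $\Delta^i(\Phi)\ge0$ for every $i$ and every Schur function $\Phi$.

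*Proof:* See App. A.

The next lemma extracts a linear controller from an arbitrary protocol. The deviations in its proof preserve the law of all messages and controls, so no test can detect them.

**Lemma 2.** Suppose a policy and strategies have average costs with finite upper limits $\bar J^i$. Along some sequence of horizons, the limits
$$U_k=\lim_T\frac1T\sum_{t<T}\mathbb E[u_t\nu_{t-k}^\top]$$
exist and define a response with $J^i(X,U)\le\bar J^i$ for all $i$. In an equilibrium, or an ordinary equilibrium of a decoupled game, this response has $\Delta^i(\Phi)\ge0$ for all $i$ and all Schur $\Phi$.

*Proof:* See App. B.

The remaining lemmas concern the audited protocol.

**Lemma 3.** Under truthful reporting, $\mathbb E\|u_t-(U*\nu)_t\|^2\to0$ and $\mathbb E\,c_t^i\to J^i(X,U)$.

*Proof:* See App. C.

**Lemma 4.** Suppose $\Delta^i(\Phi)\ge0$ for all Schur $\Phi$, and the other agents are truthful. Then every deviation of agent $i$, and every equally private raw deviation, has $\liminf_T\frac1T\sum_{t<T}\mathbb E\,c_t^i\ge J^i(X,U)$.

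*Proof:* See App. D.

*Proof of Thm. 1:* Lemmas 1 and 2 give (a). If an equilibrium implements $(X,U)$, then Lemma 2 extracts exactly this response, which is therefore passive. Lemmas 1, 3 and 4 give the rest of (b), as well as (c). ∎

## IV. Cost of Privacy

### A. The Exact Equilibrium Frontier

Let $\mathcal J(\sigma)$ be the set of $J\in\mathbb R^N$ for which some equilibrium has cost at most $J^i$ for every agent $i$. Comparing $\mathcal J(\sigma)$ with $\mathcal J(0)$ measures the cost of privacy without fixing a controller.

Let $A_s$ be $A$ times its spectral projector onto the stable subspace. For a response, put $\psi_k=(\operatorname{vec}X_k,\operatorname{vec}A_s^k)$ and $\upsilon_k=\operatorname{vec}U_k$. Then $\psi_0$ is known and $\psi_{k+1}=\mathcal A\psi_k+\mathcal B\upsilon_k$, where
$$\mathcal A=\begin{bmatrix}I\otimes A&0\\0&I\otimes A_s\end{bmatrix},\qquad \mathcal B=\begin{bmatrix}I\otimes B\\0\end{bmatrix}.$$
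The Gram matrix $\Omega=\sum_k(\psi_k,\upsilon_k)(\psi_k,\upsilon_k)^\top$ satisfies

$$\Omega\succeq0,\qquad \Omega_{\psi\psi}=\psi_0\psi_0^\top+[\mathcal A\ \ \mathcal B]\,\Omega\,[\mathcal A\ \ \mathcal B]^\top.\tag{14}$$

Let $O_i$ be an orthonormal basis matrix for the span of the ranges of all $\Gamma_k^i$. Set $A_i=O_i^\top A_sO_i$, $G_i=O_i^\top GV^i$ and
$$Y_i=\sum_{l\ge0}(A_s^lGV^i-X_lV^i)^\top Q^iA_s^lO_i .$$
Then $M^i_k=Y_iA_i^kG_i$. Both (7) and $Y_i$ are affine in $\Omega$, and we write them as $J^i(\Omega)$ and $Y_i=Y_i(\Omega)$. Consider the following constraints on $\Omega$ and symmetric matrices $P_i$:

$$Y_iG_i=G_i^\top Y_i^\top,\qquad
\begin{bmatrix}P_i-A_i^\top P_iA_i&A_i^\top(Y_i^\top-P_iG_i)\\ (Y_i-G_i^\top P_i)A_i&Y_iG_i-G_i^\top P_iG_i\end{bmatrix}\succeq0.\tag{15}$$

**Theorem 2.** Under Assumptions 1–2, the following are equivalent.

1. $J\in\mathcal J(\sigma)$.
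2. Some passive response has $J^i(X,U)\le J^i$ for all $i$.
3. Some $\Omega,P_1,\dots,P_N$ satisfy (14), (15) and $J^i(\Omega)\le J^i$ for all $i$.
4. Some stable passive response, generated by a finite-dimensional linear system, has $J^i(X,U)\le J^i$ for all $i$.

*Proof:* See App. E.

Thus, for any nonnegative weighting of the agents, the cost of privacy is the difference between the values of two semidefinite programs. These programs are feasible, because a stabilizing feedback that vanishes on the stable subspace of $A$ gives $M^i=0$.

**Corollary 1.** Under Assumptions 1–2, $\mathcal J(\sigma)\subseteq\mathcal J(0)$ for every $\sigma$ in each of these cases:

(i) all hidden subspaces of the non-private game are trivial;

(ii) the game is decoupled, $A$ is stable, and each agent's state is scalar.

*Proof:* See App. F.

In these cases, any benefit of privacy under a particular controller can be matched without privacy by a better protocol.

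### B. Can Privacy Outperform Every Non-Private Protocol?

With vector states it can, even though all costs are convex.

**Theorem 3.** For every $\sigma^1,\sigma^2>0$ and $\kappa\in(0,\frac14]$, there is a decoupled two-agent game satisfying Assumptions 1–2, with four states per agent, stable $A$ and $C=I$, such that:

(a) without privacy, every ordinary equilibrium under every cloud policy has $J^1,J^2\ge\frac34$;

(b) at privacy levels $\sigma$, some equilibrium has $J^1,J^2\le9\kappa$ and resists all equally private raw deviations.

*Proof:* The game is defined in Sec. V and analyzed in App. G.

## V. An Explicit Example

Let $\{i,j\}=\{1,2\}$, let $\alpha=1-\kappa$, and let $\lambda$ be large. Agent $i$ has state $x^i=(\lambda\theta^i_1,\ \lambda^{-1}\theta^i_2,\ z^i)$, where $\theta^i,z^i,u^i\in\mathbb R^2$. With independent noises,

$$\theta^i_{t+1}=\alpha\theta^i_t+\mathcal N\big(0,(1-\alpha^2)I\big),\qquad z^i_{t+1}=u^i_t+\mathcal N(0,\kappa I).\tag{16}$$

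The stage costs are

$$c^i=\|z^i-F\theta^j\|^2+\kappa\|z^j-\theta^i\|^2+\kappa\|u^i\|^2,\qquad F=\begin{bmatrix}0&0\\1&0\end{bmatrix}.\tag{17}$$

Agent $i$ wants $z^i_2$ to follow $\theta^j_1$, whereas agent $j$ wants it to follow $\theta^j_2$. Without privacy these two signals have the same law, so agent $j$ can swap them undetected.

The feedback Nash controller of [1] is $u^i=\frac{\alpha}{1+\kappa}F\hat\theta^j$, since $u^i_t$ affects the state only through $z^i_{t+1}$. App. G shows that it is not implementable at any privacy level. Thm. 3(b) instead uses

$$u^i_t=L_\kappa\hat\theta^j_t,\qquad L_\kappa=\begin{bmatrix}\kappa&1\\1&1/\kappa\end{bmatrix}\succeq0.\tag{18}$$

Privacy noise barely affects $\theta^j_1$ but nearly drowns $\theta^j_2$, so agent $j$ has little to gain from a swap. The entry $\kappa$ in (18), which moves $z^i_1$ toward $\theta^j_1$, is then enough to keep it honest.

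The requirement must be binding for this to work. Noise added by the cloud, or noise that an agent is free to omit, gives a non-private protocol, to which Thm. 3(a) applies.

## VI. Conclusion and Future Work

For the average-cost games considered here, passivity decides which linear controllers survive strategic reporting, and audited linear controllers attain the whole equilibrium frontier. Privacy can improve that frontier for all agents by an unbounded factor. Discounted costs, poles on the unit circle, fixed private references and ordinary equilibria of coupled games remain open. So does the frontier when equilibrium strategies may themselves use non-Gaussian privacy mechanisms.

## Appendix

When one agent is fixed, we omit its index from $Q,R,V,\Gamma,M,W$ and $\Delta$.

### A. Proof of Lemma 1

Suppose $M_0$ is symmetric and $W\succeq0$. A Schur function has boundary values of norm at most one almost everywhere. By Parseval's identity,
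$$\sum_k\operatorname{tr}(M_k\Phi_k^\top)=\frac1{2\pi}\int\operatorname{tr}\big(W(\omega)\Phi(e^{\mathrm i\omega})\big)d\omega\le\frac1{2\pi}\int\operatorname{tr}W(\omega)\,d\omega=\operatorname{tr}M_0.$$

Conversely, suppose $\Delta\ge0$ on Schur functions. Let $\Theta$ be a real matrix polynomial with $\Theta+\Theta^*\succeq0$ on the unit circle. Then $e^{-\epsilon\Theta}$ is a Schur function for every $\epsilon\ge0$. Since $\Delta(I)=0$, differentiating at $\epsilon=0$ gives
$$\sum_k\operatorname{tr}(M_k\Theta_k^\top)\ge0.$$
Taking $\Theta$ constant and skew-symmetric, with either sign, shows that $M_0$ is symmetric.

Next let $p(z)=\sum_lp_lz^l$ be a real vector polynomial. Take $\Theta_0=\frac12\sum_lp_lp_l^\top$ and $\Theta_k=\sum_lp_{l+k}p_l^\top$ for $k\ge1$. Then $\Theta+\Theta^*=pp^*$ on the circle, and the inequality reads $\int p^*Wp\,d\omega\ge0$. All finite block Toeplitz matrices of $W$, which are real and symmetric, are therefore positive semidefinite. Since $W$ is continuous, $W\succeq0$. ∎

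### B. Proof of Lemma 2

*Extracting a response.* Since $\sum_iR^i\succ0$, we have $\sum_{t<T}\mathbb E\|u_t\|^2=O(T)$. Choose $L_0$ with $A-L_0Q$ stable. The identity

$$x_{t+1}=(A-L_0Q)x_t+L_0Qx_t+Bu_t+w_t\tag{19}$$

gives the same bound for $x$.

Let $\hat x_t=x_t-(\xi_t-\hat\xi_t)$. It is a function of $\nu_{0:t}$ and the seeds, and

$$\hat x_0=G\nu_0,\qquad \hat x_{t+1}=A\hat x_t+Bu_t+G\nu_{t+1}.\tag{20}$$

In particular, $\mathbb E[x_t^\top Qx_t]=\operatorname{tr}(Q\bar\Sigma)+\mathbb E[\hat x_t^\top Q\hat x_t]$.

Put $X_{t,k}=\mathbb E[\hat x_t\nu_{t-k}^\top]$ and $U_{t,k}=\mathbb E[u_t\nu_{t-k}^\top]$. Their averages over $t<T$ are bounded uniformly in $T$ and $k$. A diagonal argument gives horizons along which they converge, for every $k$, to limits $X_k$ and $U_k$.

By (20), $X_{t,0}=G$ and $X_{t+1,k+1}=AX_{t,k}+BU_{t,k}$. Since $\|X_{T,k+1}\|=O(\sqrt T)$, averaging gives (6). Bessel's inequality gives $\sum_kX_{t,k}X_{t,k}^\top\preceq\mathbb E[\hat x_t\hat x_t^\top]$, and likewise for $U$. By Jensen's inequality and Fatou's lemma, $(X,U)$ is square-summable and $J^i(X,U)\le\bar J^i$.

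*An undetectable deviation.* Now consider an equilibrium, and fix $i$ and $\Phi$. Let $a_t=V^\top\nu_t$. The columns of $V$ lie in $\operatorname{range}(H_0^{i\top})$, so $a_t$ is a function of $H_0^i\nu_t$. By (4), agent $i$ can compute it from $s^i_t$ and $s_{0:t-1}$. In a decoupled game $H$ is block diagonal, and $s^i_{0:t}$ suffices.

Let $\mathbf T$ be the lower triangular Toeplitz matrix of $\Phi$. The agent draws an independent centered Gaussian sequence $\rho$ with covariance $I-\mathbf T\mathbf T^\top$ and sets $a'=\Phi*a+\rho$. It then runs its equilibrium strategy on
$$y^i+(H^iV)*(a'-a).$$

The sequence $\nu'=\nu+V(a'-a)$ is i.i.d. $\mathcal N(0,I)$ and independent of the original seeds. Since $H^{-i}_kV=0$, all parties act as they would in equilibrium if the uncontrolled signal were $H*\nu'$. Define $\hat x'$ from $(\nu',u)$ by (20). Then $(\nu',u,\hat x')$ has the equilibrium law of $(\nu,u,\hat x)$.

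*Its cost.* Put $Z=\hat x'-\Gamma*a'$. The true estimate is $\hat x=Z+\Gamma*a$, while $\hat x'=Z+\Gamma*a'$. The sequences $a$ and $a'$ have the same law, so the deviation changes the expected stage cost by

$$2\,\mathbb E\big[Z_t^\top Q\,(\Gamma*(a-a'))_t\big].\tag{21}$$

The process $Z$ is a function of $\nu'$ and the original seeds. Given these, $a_\tau$ has conditional mean $\sum_k\Phi_k^\top a'_{\tau+k}$. Moreover, $\mathbb E[Z_ta_{t-l}'^\top]$ equals $X_{t,l}V-\Gamma_l$ for $0\le l\le t$ and vanishes for $l<0$. Hence (21) equals
$$2\sum_{\substack{k,l\ge0\\k+l\le t}}\operatorname{tr}\Big((X_{t,l}V-\Gamma_l)^\top Q\,\Gamma_{l+k}\,(\Phi_k-\mathbf 1_{k=0}I)^\top\Big).$$
Since $\sum_{k,l}\|\Gamma_{l+k}\|<\infty$, dominated convergence shows that its average along the chosen horizons tends to $2\Delta(\Phi)$. Definition 1 forces $\Delta(\Phi)\ge0$. ∎

### C. Proof of Lemma 3

Under truthful reporting, $\nu'=\nu$. The summands of $D_{t,k}$ are then martingale differences, with second moments at most a constant times $1+\mathbb Ef_{\tau-k-1}$. Thus, for a constant $c$,
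$$\mathbb Ef_t\le c\,m_t^2(t+1)^{-1/2}\Big(1+\max_{\tau<t}\mathbb Ef_\tau\Big)^{1/2}.$$
By induction $\mathbb Ef_t$ is bounded, and hence it is $O(t^{-1/4})$. So $\zeta_t$ and $q_t$ tend to zero in mean square. Both claims follow from (12) and $x=(\xi-\hat\xi)+X*\nu+q$. ∎

### D. Proof of Lemma 4

Let $J'$ be the lower limit of the deviator's average cost. We may assume it is finite. Let $\mathcal T$ be a sequence of horizons along which it is attained, and fix $\eta\in(0,\frac12)$. Asymptotic bounds below are along $\mathcal T$ and may depend on $\eta$. Steps 1 and 2 apply to both kinds of deviation.

*Step 1: An averaging inner product.* Since $g_t$ is drawn afresh, $\mathbb E\,c^i_t\ge\operatorname{tr}(R)\,\mathbb Ef_t$. Hence $\sum_{t<T}\mathbb Ef_t=O(T)$, and some $t\in[(1-\eta)T,T)$ has $\mathbb Ef_t=O(1)$. By (11),
$$\frac1{t+1}\sum_{\tau\le t}\|\nu'_\tau\|^2\le n_y+\sqrt{n_y}\,f_t.$$

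Call a process $b$ *moderate* if $\sum_{\tau\le(1-\eta)T}\mathbb E\|b_\tau\|^2=O(T)$. We have shown that $\nu'$ and $\zeta$ are moderate. So are $q$ and $u$, and so is $x$ by (19).

Let $I_T$ be the set of integers in $[(1-2\eta)T,(1-\eta)T]$. For moderate processes, define the matrix
$$\langle b,b'\rangle=\lim_T\frac1{|I_T|}\sum_{t\in I_T}\frac1{t+1}\sum_{\tau\le t}\mathbb E[b_\tau b_\tau'^\top],$$
where the limit is along a fixed free ultrafilter on $\mathcal T$.

Let $\mathsf S$ be the one-step delay. Delaying both arguments changes the expression under the limit by $O(1/T)$, so $\langle\mathsf Sb,\mathsf Sb'\rangle=\langle b,b'\rangle$. Summable filters can be expanded term by term inside $\langle\cdot,\cdot\rangle$, by Young's inequality.

Call $b$ *null* if $\langle b,b\rangle=0$. Write $b\perp b'$ if $\langle\mathsf S^kb,\mathsf S^lb'\rangle=0$ for all $k,l\ge0$. For moderate $b$ and $b'$,

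$$(b-A\mathsf Sb)\perp b'\quad\Longrightarrow\quad b\perp b'.\tag{22}$$

Indeed, the products $\beta_k=\langle\mathsf S^{k+l}b,\mathsf S^lb'\rangle$, taken with $l$ large, form a bounded sequence indexed by $k\in\mathbb Z$ with $\beta_k=A\beta_{k+1}$. Such a sequence vanishes because $A$ has no eigenvalue on the unit circle.

Finally, put $c(x,u)=\operatorname{tr}(Q\langle x,x\rangle)+\operatorname{tr}(R\langle u,u\rangle)$. Stage costs are nonnegative, so

$$c(x,u)\le J'/(1-2\eta).\tag{23}$$

*Step 2: Removing the dither.* For $k<m_t$ we have $\|\mathbb ED_{t,k}\|_F\le\mathbb Ef_t/m_t$. Averaging over $I_T$ gives, for every $k\ge0$,

$$\langle\nu',\mathsf S^k\nu'\rangle=\mathbf 1_{k=0}I\tag{24}$$

and $\langle\nu',\mathsf S^{k+1}\zeta\rangle=0$. Since $g_t$ is drawn afresh, $\zeta_t$ is also uncorrelated with $\nu'_{0:t}$ and with all of $(x_0,w,v)$. Thus $\zeta$ is orthogonal to $\nu'$, to $\nu$ and to $\xi-\hat\xi$.

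By (1), (4), (6) and (12), we have $x=x^\circ+q$, where

$$x^\circ=(\xi-\hat\xi)+X*\nu'+e,\qquad e=A\mathsf Se+G(\nu-\nu').\tag{25}$$

Here $x^\circ$ is the state produced by the input $U*\nu'$. The first identity shows that $e$ is moderate, and (22) gives $e\perp\zeta$. Therefore

$$c(x,u)=c(x^\circ,U*\nu')+c(q,Kq+\zeta)\ge c(x^\circ,U*\nu').\tag{26}$$

Steps 3 and 4 use only the following facts, which hold for the deviations of Definition 1:

- $r^{-i}=s^{-i}$;
- $r^i_t$ is a function of $s^i_{0:t}$, $s^{-i}_{0:t-1}$ and independent seeds;
- $\nu'$ and $x^\circ$ are moderate, and (24) holds.

*Step 3: Only hidden directions are distorted.* Put $\Phi_k=\langle\nu',\mathsf S^k\nu\rangle$ for $k\ge0$. Causality gives $\langle\mathsf S^k\nu',\nu\rangle=0$ for $k\ge1$. The components of the delays of $\nu$ are orthonormal, and by (24) so are those of $\nu'$. Their cross Gram matrix is therefore a contraction, so $\Phi$ is a Schur function.

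Define the subspace
$$\mathcal F=\{h\in\mathbb C^{n_y}:\ \Phi(z)h=\Phi(z)^*h=h\ \text{ for all }|z|<1\}.$$
If $\Phi(z_0)h=h$ or $h^*\Phi(z_0)=h^*$ at a single point with $|z_0|<1$, then $h\in\mathcal F$. Indeed, $h^*\Phi(z)h$ attains its maximum modulus $\|h\|^2$ at $z_0$ and is therefore constant. The equality case of Cauchy–Schwarz then applies.

We use this fact once for each condition in (8). The series $E(z)=\sum_{k\ge0}\langle e,\mathsf S^k\nu\rangle z^k$ has bounded coefficients, and $\langle\mathsf Se,\nu\rangle=0$. By (25),

$$(I-zA)E(z)=G(I-\Phi(z)),\qquad|z|<1.\tag{27}$$

*(i) Directions the agent does not see.* Suppose $H^i_0h=0$. We have $H*(\nu-\nu')=s-r$, and only block $i$ of $s-r$ is nonzero. So $\nu_t-\nu'_t$ is a function of $H^i_0\nu_t$, $\nu_{0:t-1}$ and the seeds. These are independent of $h^\top\nu_t$. Hence $\Phi(0)h=h$ and $h\in\mathcal F$.

*(ii) Directions other agents see.* Let $C^{-i}$ denote the other agents' rows of $C$. The identity $r^{-i}=s^{-i}$ reads
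$$H_0^{-i}(\nu-\nu')+C^{-i}A\mathsf Se=0.$$
Together with (27), it gives $\big(\sum_kH^{-i}_kz^k\big)(I-\Phi(z))=0$ for small real $z$. The transposed rows of the first factor lie in $\mathcal F$ for all such $z$. Hence so do those of every $H_k^{-i}$.

*(iii) Directions that excite unstable modes.* Choose a triangularizing basis $\ell_1,\ell_2,\dots$ of the left unstable subspace of $A$. Thus $\ell_j^*A-\lambda_j\ell_j^*$ is a combination of $\ell_1^*,\dots,\ell_{j-1}^*$, with $|\lambda_j|>1$. Suppose inductively that these earlier vectors annihilate $E$. Then (27) gives
$$(1-z\lambda_j)\,\ell_j^*E(z)=\ell_j^*G(I-\Phi(z)).$$
Evaluating at $z=1/\lambda_j$ shows that $G^\top\ell_j\in\mathcal F$. The right side then vanishes identically, so $\ell_j^*E=0$ and the induction continues.

The vectors in (i)–(iii) span the complexification of $(\mathcal H^i)^\perp$. Consequently
$$\Phi=I-VV^\top+V\Phi^\circ V^\top,$$
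where $\Phi^\circ=V^\top\Phi V$ is a Schur function.

*Step 4: The cost.* Put $a=V^\top\nu$ and $a'=V^\top\nu'$. For $h$ orthogonal to $\mathcal H^i$, the process $h^\top(\nu-\nu')$ has squared seminorm $2\|h\|^2-2h^\top\Phi_0h=0$. So $\nu-\nu'-V(a-a')$ is null.

For $b=e-\Gamma*(a-a')$, it follows that $b-A\mathsf Sb$ is null. By (22) with $b'=b$, the process $b$ is null. Up to a null process, therefore,
$$X*\nu'+e=Z+\Gamma*a,\qquad Z:=(X-\Gamma V^\top)*\nu'.$$

The error $\xi_t-\hat\xi_t$ is independent of $(X*\nu'+e)_t$ and contributes $\operatorname{tr}(Q\bar\Sigma)$ to the cost. If $a$ were replaced by $a'$, then by (24) the cost would be exactly $J^i(X,U)$. This replacement changes only the cross term, which is
$$\operatorname{tr}\big(Q\langle\Gamma*a,Z\rangle\big)=\sum_{k,l\ge0}\operatorname{tr}\big((X_lV-\Gamma_l)^\top Q\,\Gamma_{l+k}\Phi_k^{\circ\top}\big)=-\sum_k\operatorname{tr}(M_k\Phi_k^{\circ\top}).$$
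With $a'$ in place of $a$, it equals $-\operatorname{tr}M_0$. Hence

$$c(x^\circ,U*\nu')=J^i(X,U)+2\Delta(\Phi^\circ)\ge J^i(X,U).\tag{28}$$

Combining (23), (26) and (28), and letting $\eta\to0$, proves the lemma for the deviations of Definition 1.

*Step 5: Raw deviations.* At each time, $\nu'$ and $x^\circ$ are fixed linear functions of $(r^i,s^{-i},\xi)$. It suffices to find reports $\tilde r^i$, with the causal dependence required in Step 3, such that $(\tilde r^i,s^{-i},\xi)$ and $(r^i,s^{-i},\xi)$ have the same second moments. Then (28) applies to $\tilde r^i$ and transfers to $r^i$. The moments of $r^i$ are finite by Step 1.

Fix a horizon and stack all sequences up to it. The vector $(o,s^{-i})$ is a nondegenerate Gaussian. Let $\mu(o,s^{-i})$ be the mean of $r^i$ over all seeds, and write the linear regression
$$r^i=\Lambda o+\Lambda's^{-i}+\rho.$$
Differentiating the Gaussian density shows that $[\Lambda\ \ \Lambda']$ is the Jacobian at zero of
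$$\varphi(d,d')=\mathbb E\,\mu(o+d,s^{-i}+d').$$
Thus $\Lambda$ is block lower triangular, $\Lambda'$ is strictly so, and their rows do not depend on the horizon.

By post-processing and joint convexity of $\chi^2$, the bound (5) holds for the law of $r^i$ given $(o,s^{-i})$. As in the Chapman–Robbins bound, Cauchy–Schwarz gives, for every vector $h$,
$$\big|h^\top(\varphi(d,0)-\varphi(0,0))\big|^2\le\big(e^{\|d\|^2/(\sigma^i)^2}-1\big)\,\mathbb E\operatorname{Var}(h^\top r^i\mid o,s^{-i}).$$
Letting $d\to0$ along $\Lambda^\top h$ yields
$$(\sigma^i)^2\Lambda\Lambda^\top\preceq\mathbb E\operatorname{Cov}(r^i\mid o,s^{-i})\preceq\mathbb E[\rho\rho^\top].$$

The residual $\rho$ is uncorrelated with $(o,s^{-i})$ and is a function of this vector and the seeds. By joint Gaussianity, it is also uncorrelated with $\xi$. Let $\tilde\rho$ be an independent centered Gaussian with covariance $\mathbb E[\rho\rho^\top]-(\sigma^i)^2\Lambda\Lambda^\top$. These covariances are consistent across horizons, so they define one process. Since $s^i=o+v^i$, the reports
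$$\tilde r^i=\Lambda s^i+\Lambda's^{-i}+\tilde\rho$$
have the required properties. ∎

### E. Proof of Thm. 2

We use the discrete-time Kalman–Yakubovich–Popov lemma [20]. Let $(A_i,G_i)$ be controllable, let $A_i$ have no eigenvalue on the unit circle, and let $\mathsf M$ be symmetric. Then
$$\begin{bmatrix}(zI-A_i)^{-1}G_i\\I\end{bmatrix}^*\mathsf M\begin{bmatrix}(zI-A_i)^{-1}G_i\\I\end{bmatrix}\succeq0\quad\text{for all }|z|=1$$
if and only if some symmetric $P_i$ satisfies
$$\mathsf M+\operatorname{diag}\{P_i,0\}-[A_i\ \ G_i]^\top P_i[A_i\ \ G_i]\succeq0.$$

By construction, our $A_i$ is stable and $(A_i,G_i)$ is controllable. Also $\sum_{k\ge1}M^i_kz^{-k}=Y_iA_i(zI-A_i)^{-1}G_i$. Taking
$$\mathsf M=\begin{bmatrix}0&A_i^\top Y_i^\top\\Y_iA_i&Y_iG_i\end{bmatrix}$$
shows that a response is passive exactly when (15) is solvable for every $i$. This gives 2 ⇒ 3. Thm. 1 gives 1 ⇒ 2 and 4 ⇒ 1.

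For 3 ⇒ 4, let $\Omega$ be feasible and put $\mathcal L=\Omega_{\upsilon\psi}\Omega_{\psi\psi}^\dagger$. A Schur complement gives
$$\Omega\succeq\begin{bmatrix}I\\\mathcal L\end{bmatrix}\Omega_{\psi\psi}\begin{bmatrix}I\\\mathcal L\end{bmatrix}^\top,$$
so (14) implies
$$\Omega_{\psi\psi}\succeq\psi_0\psi_0^\top+(\mathcal A+\mathcal B\mathcal L)\,\Omega_{\psi\psi}\,(\mathcal A+\mathcal B\mathcal L)^\top.$$
Iterating shows that the trajectory $\psi_k=(\mathcal A+\mathcal B\mathcal L)^k\psi_0$, $\upsilon_k=\mathcal L\psi_k$ has a Gram matrix $\Omega'\preceq\Omega$. A square-summable orbit of a matrix decays exponentially. The trajectory therefore defines a stable finite-dimensional response, with costs at most $J^i(\Omega)$.

The diagonal blocks of $\Omega$ and $\Omega'$ belonging to $\operatorname{vec}A_s^k$ solve the same stable Lyapunov equation, so they agree. Since $\Omega-\Omega'\succeq0$, the corresponding block rows agree as well. Each $Y_i$ depends only on these rows, so the new response is passive. ∎

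### F. Proof of Cor. 1

Let $J\in\mathcal J(\sigma)$, and take a stable passive response at level $\sigma$ with costs at most $J$. By Thm. 2, it suffices to find a passive response at level $0$ with no larger costs.

(i) In the non-private game, let the agents report truthfully, and let the cloud add the noise $v$ itself and run the given controller. Monotonicity of the Riccati equation gives $\Sigma(0)\preceq\Sigma(\sigma)$. The loop is linear, so this smaller initial covariance raises no cost. The first part of Lemma 2 now gives a non-private response with costs at most $J$. Its passivity is vacuous.

(ii) Here $G(\sigma)$ is diagonal, with
$$G_{jj}^2=(\Sigma_w)_{jj}-(1-A_{jj}^2)\bar\Sigma_{jj}.$$
Since $\bar\Sigma(0)=0$, we have $G(\sigma)=G(0)\Xi$ for a diagonal $\Xi$ with entries in $(0,1]$. Write $X_k=A^kG(\sigma)+\tilde X_k$. Then $(A^kG(0)+\tilde X_k\Xi,\ U_k\Xi)$ is a non-private response.

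Expand (7) for both responses. The terms free of $(\tilde X,U)$ sum to the stationary cost of $\xi$, which does not depend on $\sigma$. The cross terms agree because $G(0)\Xi=G(\sigma)$. The quadratic terms do not increase because $\Xi^2\preceq I$. Finally, we may take $V^j$ to be the $j$th coordinate vector, so
$$M_k^j=-\sum_l(\tilde X_lV^j)^\top Q^jA^{l+k}G(\sigma)V^j$$
is the same for both responses. ∎

### G. Proof of Thm. 3

The game (16)–(17) is decoupled, has stable $A$, and satisfies Assumptions 1–2. Each hidden subspace is the agent's full innovation block.

Express the state in the coordinates $(\theta,z)$. At every privacy level $G$ is diagonal with positive entries. Let $G_\theta$ be its $\theta^j$ block. For any response, let $Z_l$ and $\tilde Z_l$ be the blocks of $X_l$ that map the $\theta^j$-innovations and the $z^j$-innovations, respectively, to $z^i$. Note that $Z_0=0$.

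The matrix $\Gamma^j_l-X_lV^j$ vanishes for $l=0$, and for $l\ge1$ only its $z$-rows can be nonzero. For $l\ge1$, the only nonzero block of $\Gamma^j_l$ is $\alpha^lG_\theta$. By (9) and (17),

$$M^j_k=\kappa\,\alpha^k\sum_{l\ge1}\alpha^l\begin{bmatrix}Z_l^\top G_\theta&0\\\tilde Z_l^\top G_\theta&0\end{bmatrix}.\tag{29}$$

Thus $M_k^j=\alpha^kM_0^j$. The Poisson kernel $\sum_{k\in\mathbb Z}\alpha^{|k|}e^{\mathrm ik\omega}$ is positive. So a response is passive exactly when $M^1_0$ and $M^2_0$ are symmetric and positive semidefinite.

(a) Without privacy, $G_\theta=\gamma I$ with $\gamma^2=1-\alpha^2$. For a passive response, (29) shows that $\Pi:=\sum_l\gamma\alpha^lZ_l$ is symmetric and positive semidefinite. Since $\sum_{l\ge0}\gamma^2\alpha^{2l}=1$, the first term of (17) and Cauchy–Schwarz give
$$J^i(X,U)\ge\sum_{l\ge0}\|Z_l-\gamma\alpha^lF\|_F^2\ge\|\Pi-F\|_F^2.$$
Using $\Pi_{11}^2+\Pi_{22}^2\ge2\Pi_{11}\Pi_{22}\ge2\Pi_{12}^2$, we obtain
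$$\|\Pi-F\|_F^2\ge3\Pi_{12}^2+(\Pi_{12}-1)^2\ge\tfrac34.$$
Thm. 1(a) extends this bound to every ordinary equilibrium.

(b) A controller $u^i=L\hat\theta^j$ has $Z_l=\alpha^{l-1}LG_\theta$ for $l\ge1$ and $\tilde Z_l=0$. Hence
$$M_0^j=\frac{\kappa\alpha}{1-\alpha^2}\operatorname{diag}\{G_\theta L^\top G_\theta,\ 0\}.$$
Its response is stable, and it is passive exactly when $L$ is symmetric and positive semidefinite. The feedback Nash gain, a nonzero multiple of $F$, fails this test at every privacy level. The gain $L_\kappa$ passes it, so Thm. 1(b)–(c) applies to (18).

Now fix $\kappa$ and $\sigma$, and let $\lambda\to\infty$. The estimation error of $\theta^j_1$ has variance at most $(\sigma^j/\lambda)^2$. The variance of $\hat\theta^j_2$ is at most $\big((1-\alpha^2)(\sigma^j\lambda)^2\big)^{-1}$. So $u^i_t-(\kappa\theta^j_{1,t},\ \theta^j_{1,t})\to0$ in steady-state mean square.

The steady-state means of the three terms of (17) therefore tend to
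$$\kappa^2+4\kappa,\qquad \kappa(3+3\kappa^2),\qquad \kappa(1+\kappa^2).$$
Their sum is $8\kappa+\kappa^2+4\kappa^3$, which is less than $9\kappa$ for $\kappa\le\frac14$. Both costs are thus at most $9\kappa$ once $\lambda$ is large enough. ∎
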